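\documentclass[review]{elsarticle}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\p}{\bm p}
\newcommand{\q}{\bm q}
\newcommand{\m}{\bm m}
\newcommand{\e}{\bm e}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ph}{\bm\varphi}
\newcommand{\pb}{\bar{\bm\varphi}}
\newcommand{\ps}{\bm\psi}
\newcommand{\rs}{r_{\mathrm s}}
\newcommand{\Xc}{X_{\mathrm c}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Safe minimum circle circumnavigation of slowly moving targets from one noisy bearing: a fixed-order compensation approach}
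\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent in the plane is to orbit the minimum enclosing circle of a group of unknown targets at speed $\alpha$, keeping a safe distance from their convex hull. Wang, Shi, Li and Song solved this problem asymptotically for stationary targets, using the exact bearing and bearing rate of every target and one compensator per target. We show that one bearing, that of the rightmost point of the group, and a compensator with ten real variables are enough, whatever the number of targets. The bearing may have an error up to $\eps$ and the targets may move with speed up to $\nu$, provided that these bounds are known and $\eta=2\eps+21\nu/\alpha\le1/60$. From every safe initial position the agent remains safe, and its speed never exceeds $2\alpha$. For a group of bounded radius, the circumnavigation error decays exponentially to a level of order $\sqrt\eta$. For finitely many stationary targets and an exact bearing, eight more variables make the error zero after a finite time. With the geometric parameters fixed and at least three targets, the order $\sqrt\eta$ is optimal as $\eta\to0$ among safe deterministic encircling algorithms with the same speed limit, even those with unlimited memory and labelled bearings of all targets.
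\end{abstract}

\end{frontmatter}

\section{Introduction}

Monitoring, escorting and inspection tasks often require an agent to travel around targets whose positions it does not know. When the sensor is passive, only bearings are available, and the motion of the agent must supply the missing range information. This is the bearing-only circumnavigation problem.

Early solutions couple a position estimator with an orbiting protocol. They treat one slowly moving target \cite{Deghat14}, or a group represented by a virtual center \cite{Deghat15}. Later work asks for tighter orbits and for safety. Elliptical orbits are used in \cite{Chun}, and a safe distance to a stationary group is maintained in \cite{Li}. The scalar range estimator of \cite{Cao20} leads in \cite{Cao21} to safe motion along the convex hull of the group.

The closest work to ours is that of Wang, Shi, Li and Song \cite{Wang}, who introduced the minimum circle pattern. Their main theorem (Theorem~3 of the preprint) states that the agent converges to the orbit at distance $d$ from the minimum circle of $n$ stationary targets, with tangential speed $\alpha$. They also show that it stays away from the convex hull. The algorithm needs $n$ exact labelled bearings, their derivatives and $n$ compensators. No convergence rate is given, and finite-time convergence is left as a problem. For a single target, recent papers obtain finite-time convergence \cite{Sui24}, handle a constant target velocity \cite{Sui26a}, and remove the bearing rate from the scalar estimator \cite{Sui26b}. The last of these lists moving targets and a theoretical analysis of noise as future work. We know of no guarantee for the minimum circle pattern under noise or target motion.

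Two difficulties stand in the way. Targets that look alike or hide one another cannot be labelled reliably, and a large group makes one estimator per target expensive. Moreover, the center of the minimum circle is not a Lipschitz function of the targets, and it can move arbitrarily faster than they do \cite{Bereg}. It therefore cannot be treated as one slowly moving virtual target.

These observations lead us to estimate the circle directly. The agent measures only the \emph{contour bearing}, that is, the direction of the rightmost point of the group. Each line of sight supports the convex hull, so a sweep around the group presents all its supporting lines in turn. We show that two sweeps, of which only a few numbers are kept, reduce a bound on the excess radius of the orbit by a fixed factor, up to a term caused by noise and motion.

The paper makes three contributions. Let $\eps$ bound the bearing error, let $\nu$ bound the target speed, and put $\eta=2\eps+21\nu/\alpha$.
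\begin{enumerate}[1)]
\item If $\eps$ and $\nu$ are known and $\eta\le1/60$, one contour bearing and ten real variables give safety for any compact target set. If the radius of the set stays bounded, the error decays exponentially to $O(\sqrt\eta)$, with constants independent of the number of targets (Theorems~\ref{th:safe} and~\ref{th:main}). For $\eta=0$ this yields the conclusion of the main theorem of \cite{Wang} from less information, with an explicit rate and a bounded input.
\item For finitely many stationary targets and an exact contour bearing, the desired orbit is reached in finite time with a fixed number of variables (Theorem~\ref{th:finite}).
\item For three or more targets and fixed geometric parameters, no safe deterministic encircling algorithm with the same speed limit improves the order $\sqrt\eta$, even if it has all labelled bearings and unlimited memory (Theorem~\ref{th:lower} and Corollary~\ref{cor}).
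\end{enumerate}

Several ingredients come from other fields. Recovering a convex set from supporting lines is classical \cite{Prince}, and geometric optimization by repeated passes with little memory is studied in \cite{Chan}. Our search direction is the $\epsilon$-steepest descent direction of minimax theory \cite{Demyanov}. What we add is an explicit step whose progress in the plane is uniform over all target sets, so that no old measurement has to be stored. The finite-time extension uses an exchange rule of Elzinga--Hearn type \cite{Elzinga}. The lower bound combines the instability of the center \cite{Bereg} with the familiar ambiguity of a bearing along the line of sight.

Section~\ref{sec:pre} gives the preliminaries and states the problem. Section~\ref{sec:main} presents and analyzes the algorithm. Section~\ref{sec:finite} treats finite-time convergence, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} concludes.

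\section{Preliminaries and problem statement}\label{sec:pre}

We first fix the notation and prove three geometric facts, and then formulate the control objectives.

\subsection{Mathematical preliminaries and notations}

The agent is at $\y(t)\in\mathbb R^2$. The targets form a nonempty compact set $X(t)\subset\mathbb R^2$, which may be infinite. Their speed is at most $\nu$, in the sense that
\begin{equation}\label{eq:drift}
d_{\mathrm H}(X(t),X(s))\le\nu|t-s|,
\end{equation}
where $d_{\mathrm H}$ is the Hausdorff distance. We write $\mathbb U$ for the unit circle, $Q(\gamma)$ for the clockwise rotation by $\gamma$, and $\bv^\perp=Q(-\pi/2)\bv$. The letter $C$ denotes absolute constants.

\begin{definition}
The following quantities describe the group.
\begin{itemize}
\item $\Xc(t)$ is the convex hull of $X(t)$, and $D(t)$ is its distance from $\y(t)$.
\item $\ps(t)$ is the unit vector from $\y(t)$ to the nearest point of $\Xc(t)$, if $D(t)>0$.
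\item $h(t,\bv)=\max_{\x\in X(t)}\bv\T\x$, $\bv\in\mathbb U$, is the support function.
\item $R(t,\q)=\max_{\x\in X(t)}\|\x-\q\|$ is the covering radius about $\q$.
\item $\bc(t)$ and $a(t)$ are the center and radius of the minimum circle, that is, the minimizer and the minimum of $R(t,\cdot)$.
\item $r(t)=a(t)+d$ is the desired orbit radius, where $d>0$ is given.
\item $L=R(0,\y(0))$ is the initial distance to the farthest target.
\end{itemize}
\end{definition}

By \eqref{eq:drift}, $h$, $R$ and $a$ are $\nu$-Lipschitz in $t$. The function $R(t,\cdot)$ is convex, and
\begin{equation}\label{eq:Rh}
R(t,\q)=\max_{\bv\in\mathbb U}\,[h(t,\bv)-\bv\T\q].
\end{equation}

\begin{definition}[Contour Bearing]
If $D(t)>0$, the bearings from $\y(t)$ to the points of $X(t)$ lie in an arc of length less than $\pi$. The most clockwise of them is the contour bearing $\ph(t)$. Its polar angle is $\theta(t)$, and $\pb(t)=Q(\pi/2)\ph(t)$.
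\end{definition}

Every $\x\in X(t)$ satisfies $\pb\T(\x-\y)\le0$, with equality on the contour ray. Hence
\begin{equation}\label{eq:support}
h(t,\pb(t))=\pb(t)\T\y(t).
\end{equation}

\begin{proposition}\label{pr:contour}
The following statements hold wherever $D>0$.
\begin{enumerate}[(a)]
\item The contour angle is a locally Lipschitz function of time and of the position of the agent.
\item $-\ps\T Q(\gamma)\pb\ge\min\{\sin\gamma,\cos\gamma\}$ for $0\le\gamma\le\pi/2$.
\item $D(s)\ge D(t)-\nu(s-t)-\ps(t)\T[\y(s)-\y(t)]$ for $s\ge t$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the nearest point property and \eqref{eq:drift},
\begin{equation}\label{eq:half}
\ps(t)\T[\x-\y(t)]\ge D(t)-\nu|s-t|\qquad\text{for all }\x\in\Xc(s).
\end{equation}
This gives (c), because $\|\x-\y(s)\|\ge\ps(t)\T[\x-\y(s)]$.

For $(s,\bm z)$ near $(t,\y(t))$, \eqref{eq:half} places $X(s)-\bm z$ in the half-plane $\{\bv:\ps(t)\T\bv\ge D(t)/2\}$. There the polar angle has a Lipschitz branch $\arg$, and the contour angle equals $\min_{\x\in X(s)}\arg(\x-\bm z)$. Now (a) follows from \eqref{eq:drift}.

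Finally, $\ps$ lies in the cone spanned by the bearings, and $\ps\T\ph>0$. So $\ps$ is obtained by turning $\ph$ counterclockwise through some $\gamma_0\in[0,\pi/2)$, and $-\ps\T Q(\gamma)\pb=\sin(\gamma+\gamma_0)$. Concavity of the sine on $[0,\pi]$ gives (b).
\end{proof}

By (a), we may and do choose $\theta(t)$ continuous. The next fact is standard, and we include its proof.

\begin{proposition}\label{pr:center}
The center $\bc(t)$ is unique and lies in $\Xc(t)$. Some subset of at most three points of $X(t)$ has the same minimum circle. For every $\q$,
\begin{equation}\label{eq:growth}
R(t,\q)^2\ge a(t)^2+\|\q-\bc(t)\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
A minimizer $\bc$ lies in the convex hull of the targets at distance $a$ from it. Otherwise a line would separate it strictly from them, and a small move toward that line would lower $R$. By Carath\'eodory's theorem, $\bc$ is a convex combination $\sum\lambda_i\x_i$ of at most three such targets. All claims follow from the identity $\sum\lambda_i\|\x_i-\q\|^2=a^2+\|\q-\bc\|^2$.
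\end{proof}

The third fact drives the compensator. Suppose that some center beats the present radius bound by $4\tau$. Then a center that beats it by $\tau$ can be computed from just two directions.

\begin{proposition}\label{pr:step}
Let $F(\q)=\sup_{t\in J}\m_t\T(\y_t-\q)$, where $\m_t\in\mathbb U$ and the points $\y_t\in\mathbb R^2$ are bounded. Suppose that $\tau>0$, $F(\p)\le U$ and $F(\bm z)\le U-4\tau$. Put
\[
A=\{\m_t:\ t\in J,\ \m_t\T(\y_t-\p)\ge U-3\tau\}.
\]
If $A$ is empty, then $F(\p)\le U-\tau$. Otherwise the shortest closed arc containing $A$ has length $2\beta<\pi$. If $\bb\in\mathbb U$ is its midpoint, then $\q=\p+(\tau/\cos\beta)\bb$ satisfies
\[
\|\q-\p\|\le\|\bm z-\p\|,\qquad F(\q)\le U-\tau .
\]
\end{proposition}

\begin{proof}
The empty case is immediate. Put $s_t=U-\m_t\T(\y_t-\p)$ and $\bv=\bm z-\p$. The hypotheses say that
\begin{equation}\label{eq:slack}
s_t\ge0,\qquad s_t+\m_t\T\bv\ge4\tau\qquad(t\in J).
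\end{equation}
The set $A$ comes from the indices with $s_t\le3\tau$. It therefore lies in the closed arc $\{\m\in\mathbb U:\m\T\bv\ge\tau\}$, whose length is less than $\pi$. The endpoints $\bb\cos\beta\pm\bb^\perp\sin\beta$ lie in that arc too. Writing $\bv=v_1\bb+v_2\bb^\perp$, we obtain
\begin{equation}\label{eq:ends}
v_1\cos\beta-|v_2|\sin\beta\ge\tau .
\end{equation}
Thus $\lambda=\tau/(v_1\cos\beta)\in(0,1]$ and $\q-\p=\lambda v_1\bb$, which gives $\|\q-\p\|\le\|\bv\|$.

It remains to show that $s_t+\m_t\T(\q-\p)\ge\tau$ for every $t$.

\emph{Case 1: $s_t\le3\tau$.} Then $\m_t\T\bb\ge\cos\beta$, so $\m_t\T(\q-\p)\ge\tau$.

\emph{Case 2: $s_t>3\tau$ and $\beta\le\pi/4$.} Then $\|\q-\p\|\le\sqrt2\,\tau$, and $3-\sqrt2>1$.

\emph{Case 3: $s_t>3\tau$ and $\beta>\pi/4$.} By \eqref{eq:ends}, $\lambda|v_2|\le\tau/\sin\beta\le\sqrt2\,\tau$. Since $\q-\p=\lambda\bv-\lambda v_2\bb^\perp$, \eqref{eq:slack} gives
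\[
s_t+\m_t\T(\q-\p)\ge(1-\lambda)s_t+\lambda(s_t+\m_t\T\bv)-\sqrt2\,\tau\ge(3-\sqrt2)\tau>\tau .\qedhere
\]
\end{proof}

\subsection{Problem statements}

The agent is a single integrator, $\dot\y=\bu$, and knows its own position. Its only measurement of the targets is the angle
\[
\vartheta(t)=\theta(t)+w(t),\qquad |w(t)|\le\eps,
\]
taken in a fixed frame. The error $w$ is piecewise continuous and right-continuous, and otherwise arbitrary. Its jumps will be smaller than $\pi$, so the agent can count the full turns of $\vartheta$. The measured version of $\pb$ is
\[
\m(t)=[\sin\vartheta(t),\,-\cos\vartheta(t)]\T=Q(-w(t))\pb(t).
\]
Let $\rs>0$ be the safety distance and $\alpha>0$ the desired tangential speed. Put $\e_{\mathrm c}=(\y-\bc)/\|\y-\bc\|$. The objectives are as follows.
\begin{enumerate}[1)]
\item \emph{Safety:} $D(t)\ge\rs$ for all $t\ge0$.
\item \emph{Encirclement:} for every continuous curve $\x(t)\in X(t)$, the continuous polar angle of $\x(t)-\y(t)$ is unbounded.
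\item \emph{Accuracy:} the errors $\|\y-\bc\|-r$ and $\dot\y-\alpha\e_{\mathrm c}^\perp$ become small, and tend to zero if $\eps=\nu=0$.
\end{enumerate}

\begin{remark}
In \cite{Wang} every target is also localized. Targets inside the hull do not affect the contour bearing, so this is impossible with our sensor. It is not needed for the objectives above. Remark~\ref{rem:label} recovers it when the sensor of \cite{Wang} is available.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Proposed algorithm}\label{sec:alg}

The algorithm has a start-up phase, which finds some enclosing circle, followed by rounds which improve that circle. Noise and motion enter through the single parameter
\[
\eta=2\eps+21\nu/\alpha .
\]

\emph{Start-up.} The agent first applies
\begin{equation}\label{eq:spiral}
\bu(t)=\alpha Q(\eta)\m(t)\quad\text{until}\quad T=\inf\{t:\vartheta(t)-\vartheta(0)\ge2\pi+2\eps\}.
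\end{equation}
For $\eta=0$ this path is an involute of the convex hull. The agent then sets
\[
\p_0=\y(T),\qquad \rho_0=\Delta_0=2(\alpha T+d),
\]
and moves with the constant velocity $\alpha Q(\pi/4)\m(T)$ until $t_0=T+\rho_0/\alpha$. It is then on the circle with center $\p_0$ and radius $\rho_0$.

\emph{Control protocol.} Round $k\ge0$ starts at time $t_k$ with a center $\p_k$, a radius $\rho_k$ and a bound $\Delta_k$ on the excess radius. It consists of two sweeps $J_k^1,J_k^2$, each of duration $3\pi\rho_k/\alpha$, and a transfer of duration $2\rho_k/\alpha$. The whole round $I_k=[t_k,t_{k+1}]$ thus satisfies
\begin{equation}\label{eq:length}
t_{k+1}-t_k\le21\rho_k/\alpha .
\end{equation}
The reference circle $(\hat\bc(t),\hat r(t))$ equals $(\p_k,\rho_k)$ during the sweeps. During the transfer it moves at a constant rate to $(\p_{k+1},\rho_{k+1})$. The input is
\begin{equation}\label{eq:protocol}
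\bu=\dot{\hat\bc}+\dot{\hat r}\,\e+\alpha\e^\perp,\qquad \e=[\cos\xi,\,\sin\xi]\T,\qquad \dot\xi=\alpha/\hat r,
\end{equation}
with $\e(t_0)=(\y(t_0)-\p_0)/\rho_0$. Consequently $\y=\hat\bc+\hat r\e$ for $t\ge t_0$.

\emph{Dynamic compensator.} Put $\tau_k=\Delta_k/5$ and
\[
F_k^j(\q)=\sup_{t\in J_k^j}\m(t)\T[\y(t)-\q],\qquad j=1,2.
\]
The first sweep proposes a center. Let
\[
A_k=\{\m(t):\ t\in J_k^1,\ \m(t)\T[\y(t)-\p_k]\ge\rho_k-d-3\tau_k\}.
\]
Suppose that $A_k$ is nonempty, that its shortest enclosing arc has midpoint $\bb_k$ and length $2\beta_k<\pi$, and that $\tau_k/\cos\beta_k\le\rho_k$. Then set
\begin{equation}\label{eq:trial}
\q_k=\p_k+\frac{\tau_k}{\cos\beta_k}\,\bb_k .
\end{equation}
In every other case set $\q_k=\p_k$.

The second sweep tests the proposal. Let $\p_{k+1}$ be a minimizer of $F_k^2$ over the two candidates $\p_k,\q_k$, and let $f_k=F_k^2(\p_{k+1})$. Finally, set
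\begin{equation}\label{eq:update}
\rho_{k+1}=\frac{f_k+d+\eta\rho_k}{1-\eta},\qquad \Delta_{k+1}=\frac45\Delta_k+6\eta\rho_k .
\end{equation}

\begin{remark}
Ten real variables and a finite mode variable suffice. Six hold $\p_k,\rho_k,\Delta_k,\xi$ and a timer. In the first sweep the agent stores the angle of the first element of $A_k$, and the running infimum and supremum of the angles of later elements relative to it, taken in $(-\pi,\pi]$. These two differ by less than $\pi$ exactly when $A_k$ lies in an arc shorter than $\pi$, and they then give its endpoints. The second sweep uses four variables, for $\q_k$ and two running suprema. The transfer and the start-up need fewer. The measurement is never differentiated.
\end{remark}

The analysis uses three assumptions.

\begin{assumption}\label{as:safe}
$D(0)\ge\rs$ and $d\ge\rs$.
\end{assumption}

\begin{assumption}\label{as:small}
The bounds $\eps$ and $\nu$ are known, and $\eta\le1/60$.
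\end{assumption}

\begin{assumption}\label{as:size}
There is a constant $\bar a$ such that $a(t)\le\bar a$ for all $t$.
\end{assumption}

\noindent Assumption~\ref{as:safe} is also required in \cite{Wang}. The other two hold automatically in the setting of that paper, where $\eps=\nu=0$. The agent does not know $\bar a$, and Assumption~\ref{as:size} is not needed for safety. We write $\bar r=\bar a+d$.

\subsection{Stability analysis}

We first show that the agent is safe at all times, and then estimate its distance from the desired orbit.

\subsubsection{Safety}

The central property is that each round begins with a margin:
\begin{equation}\label{eq:inv}
R(t_k,\p_k)+d\le(1-\eta)\rho_k .
\end{equation}
The first lemma establishes it for $k=0$.

\begin{lemma}\label{le:start}
Under Assumptions~\ref{as:safe} and~\ref{as:small}, the start-up is well defined, $T\le600L/\alpha$, and $D(t)\ge D(0)$ on $[0,t_0]$. Moreover, \eqref{eq:inv} holds for $k=0$.
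\end{lemma}

\begin{proof}
\emph{Step 1: safety before $T$.} By Proposition~\ref{pr:contour}(a), \eqref{eq:spiral} has a unique solution as long as $D>0$. Its velocity is $\alpha Q(\gamma)\pb$, where
\[
\gamma=\eta-w\in[21\nu/\alpha,\ 1/40].
\]
The function $D$ is Lipschitz, and Proposition~\ref{pr:contour}(b),(c) give $\dot D\ge\alpha\sin\gamma-\nu\ge0$ almost everywhere. So the solution continues up to $T$, with $D\ge D(0)$.

\emph{Step 2: the bound on $T$.} Let $\theta$ and $\y$ be differentiable at $t$, and let $\x\in X(t)$ lie on the contour ray. For $s<t$ close to $t$, choose $\x_s\in X(s)$ with $\|\x_s-\x\|\le\nu(t-s)$. With the branch used in Proposition~\ref{pr:contour},
\[
\theta(t)-\theta(s)\ge\arg(\x-\y(t))-\arg(\x_s-\y(s)).
\]
The gradient of $\arg$ at $\x-\y(t)$ is $-\pb/\|\x-\y(t)\|$. Letting $s\uparrow t$ gives
\[
\dot\theta(t)\ge\frac{\pb\T\dot\y-\nu}{\|\x-\y(t)\|}\ge\frac{\alpha\cos(1/40)-\nu}{L+(\alpha+\nu)t}.
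\]
Since $\nu\le\alpha/1260$, integration yields $\theta(t)-\theta(0)\ge0.99\ln(1+\alpha t/L)$. For $t<T$ the left side is less than $2\pi+4\eps<6.32$. As $0.99\ln601>6.33$, we conclude that $T\le600L/\alpha$.

\emph{Step 3: safety after $T$.} On $[T,t_0]$ the velocity is $\alpha Q(\pi/4-w(T))\pb(T)$. Since $\sin(\pi/4-\eps)>1/2$, Proposition~\ref{pr:contour}(b),(c), applied at time $T$, give
\[
D(t)\ge D(T)+(\alpha/2-\nu)(t-T)\ge D(0).
\]

\emph{Step 4: the first circle.} By the definition of $T$ and the continuity of $\theta$, we have $\theta(T)-\theta(0)\ge2\pi$. Every $\bv\in\mathbb U$ therefore equals $\pb(t)$ for some $t\le T$, and \eqref{eq:support} gives
\[
h(T,\bv)-\bv\T\p_0\le\nu T+\bv\T[\y(t)-\y(T)]\le(\alpha+\nu)T.
\]
Using \eqref{eq:Rh} and $\alpha T+d=\rho_0/2$, we obtain
\[
R(t_0,\p_0)+d\le(\alpha+\nu)T+\frac{\nu\rho_0}{\alpha}+d\le\Bigl(\frac12+\frac{3\nu}{2\alpha}\Bigr)\rho_0\le(1-\eta)\rho_0 .\qedhere
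\]
\end{proof}

The next lemma shows that a sweep measures the covering radius about every center inside the current orbit.

\begin{lemma}\label{le:sweep}
Suppose that \eqref{eq:inv} holds for some $k$. Then
\begin{equation}\label{eq:old}
R(s,\p_k)+d\le\rho_k\qquad(s\in I_k).
\end{equation}
Furthermore, for $j=1,2$, $s\in I_k$ and $\|\q-\p_k\|\le\rho_k$,
\begin{equation}\label{eq:sweep}
|F_k^j(\q)-R(s,\q)|\le\eta\rho_k .
\end{equation}
In particular, $F_k^j(\p_k)\le\rho_k-d$.
\end{lemma}

\begin{proof}
By \eqref{eq:length}, $R$ and $h$ change by at most $21\nu\rho_k/\alpha\le\eta\rho_k$ over $I_k$. This gives \eqref{eq:old}, so the contour bearing is defined during both sweeps.

During a sweep, every target satisfies $\e\T(\x-\y)=\e\T(\x-\p_k)-\rho_k\le-d$. Hence $\cos(\theta-\xi)<0$, and the continuous function $\theta-\xi$ stays in one open interval of length $\pi$. Since $\xi$ increases by $3\pi$, the angle $\theta$ increases by more than $2\pi$. Thus $\pb(t)$ takes every value in $\mathbb U$ during the sweep.

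We have $\|\m-\pb\|\le\eps$ and $\|\y-\q\|\le2\rho_k$. By \eqref{eq:support}, for $t\in J_k^j$,
\[
\Bigl|\m(t)\T[\y(t)-\q]-\bigl[h(s,\pb(t))-\pb(t)\T\q\bigr]\Bigr|\le2\eps\rho_k+\frac{21\nu\rho_k}{\alpha}=\eta\rho_k .
\]
Taking suprema over $t$ and using \eqref{eq:Rh} proves \eqref{eq:sweep}. The last claim follows from \eqref{eq:inv} and \eqref{eq:sweep} with $s=t_k$.
\end{proof}

\begin{theorem}\label{th:safe}
Under Assumptions~\ref{as:safe} and~\ref{as:small}, the algorithm of Section~\ref{sec:alg} is defined for all $t\ge0$, the agent encircles the targets, and
\[
D(t)\ge\min\{D(0),d\}\ge\rs,\qquad\|\bu(t)\|\le2\alpha .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{le:start} covers $[0,t_0]$. Suppose that \eqref{eq:inv} holds for $k$. Both candidates are within $\rho_k$ of $\p_k$, so \eqref{eq:sweep} and \eqref{eq:update} give
\begin{equation}\label{eq:new}
R(s,\p_{k+1})+d\le f_k+\eta\rho_k+d=(1-\eta)\rho_{k+1}\qquad(s\in I_k).
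\end{equation}
With $s=t_{k+1}$ this is \eqref{eq:inv} for $k+1$, so \eqref{eq:inv} holds in every round. In particular $\rho_k\ge d$, and therefore $t_k\to\infty$.

By \eqref{eq:old}, \eqref{eq:new} and the convexity of $R(t,\cdot)$,
\begin{equation}\label{eq:enclose}
R(t,\hat\bc(t))+d\le\hat r(t)\qquad(t\ge t_0).
\end{equation}
The agent is at distance $\hat r$ from $\hat\bc$, so $D(t)\ge d$. Also, the bearing to any target makes an angle less than $\pi/2$ with $-\e$. Since $\xi\to\infty$, the agent encircles the targets.

Finally, $f_k\le F_k^2(\p_k)\le\rho_k-d$, and hence
\begin{equation}\label{eq:grow}
0<\rho_{k+1}\le\frac{1+\eta}{1-\eta}\,\rho_k\le(1+3\eta)\rho_k .
\end{equation}
Thus $\|\p_{k+1}-\p_k\|+|\rho_{k+1}-\rho_k|\le2\rho_k$. The transfer lasts $2\rho_k/\alpha$, so \eqref{eq:protocol} gives $\|\bu\|\le2\alpha$.
\end{proof}

\subsubsection{Circumnavigation}

We first verify that $\Delta_k$ bounds the excess radius. We then convert this bound into estimates for the position and velocity of the agent.

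\begin{lemma}\label{le:gap}
Under Assumptions~\ref{as:safe} and~\ref{as:small}, $\rho_k\le r(t_k)+\Delta_k$ for all $k$.
\end{lemma}

\begin{proof}
The claim holds for $k=0$ because $\Delta_0=\rho_0$. Assume it for $k$, and abbreviate
\[
U=\rho_k-d,\quad\delta=\eta\rho_k,\quad\tau=\tau_k,\quad\bm z=\bc(t_{k+1}),\quad a_+=a(t_{k+1}).
\]
By \eqref{eq:growth} and \eqref{eq:old}, $\|\bm z-\p_k\|\le\rho_k$. Lemma~\ref{le:sweep} therefore gives $F_k^1(\bm z)\le a_++\delta$. It also gives $F_k^1(\p_k)\le U$ and $f_k\le U$.

\emph{Case 1: $F_k^1(\bm z)>U-4\tau$.} Then $f_k\le U<a_++4\tau+\delta$.

\emph{Case 2: $F_k^1(\bm z)\le U-4\tau$.} Apply Proposition~\ref{pr:step} to $F_k^1$. If $A_k$ is nonempty, it shows that all conditions for \eqref{eq:trial} are met. Whether or not $A_k$ is empty, we obtain $F_k^1(\q_k)\le U-\tau$. Two uses of \eqref{eq:sweep} give
\[
f_k\le F_k^2(\q_k)\le U-\tau+2\delta .
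\]
By the induction hypothesis and \eqref{eq:length}, $U\le a(t_k)+5\tau\le a_++\delta+5\tau$.

In both cases $f_k\le a_++4\tau+3\delta$. By \eqref{eq:grow}, $\eta\rho_{k+1}\le2\delta$. Hence
\[
\rho_{k+1}=f_k+d+\delta+\eta\rho_{k+1}\le r(t_{k+1})+4\tau+6\delta=r(t_{k+1})+\Delta_{k+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:safe}--\ref{as:size} hold, and apply the algorithm of Section~\ref{sec:alg}. Then $\rho_0\le1200L+2d$, and there is a time $T_*\le C(L+\bar r)/\alpha$ with the following property. Put
\[
B(t)=2\rho_0\exp\Bigl(-\frac{\alpha(t-T_*)}{400\,\bar r}\Bigr)+68\,\eta\bar r,\qquad E(t)=\sqrt{2\bar aB(t)}+2B(t).
\]
For $t\ge T_*$, with one-sided derivatives at switching times,
\begin{gather*}
0\le\hat r(t)-r(t)\le B(t),\qquad\bigl|\,\|\y(t)-\bc(t)\|-r(t)\bigr|\le E(t),\\
\|\dot\y(t)-\alpha\e_{\mathrm c}^\perp(t)\|\le3\alpha E(t)/r(t).
\end{gather*}
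In particular,
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}\bigl|\,\|\y(t)-\bc(t)\|-r(t)\bigr|\le12\sqrt{\eta\,\bar a\,\bar r}+136\,\eta\bar r .
\end{equation}
If $\eps=\nu=0$, all three errors tend to zero exponentially, with rate at least $\alpha/(800\bar r)$.
\end{theorem}

\begin{proof}
The bound on $\rho_0$ follows from Lemma~\ref{le:start}.

\emph{Step 1: decay over the rounds.} By Lemma~\ref{le:gap}, $\rho_k\le\bar r+\Delta_k$. Since $6\eta\le0.1$, \eqref{eq:update} gives $\Delta_{k+1}\le0.9\Delta_k+6\eta\bar r$. Therefore
\begin{equation}\label{eq:decay}
\Delta_k\le0.9^k\rho_0+60\eta\bar r,\qquad\rho_k\le0.9^k\rho_0+2\bar r .
\end{equation}

\emph{Step 2: decay in time.} Set $T_*=t_0+(210\rho_0+42\bar r)/\alpha$, which is at most $C(L+\bar r)/\alpha$. Summing \eqref{eq:length} and using \eqref{eq:decay} gives $t_{k+1}\le T_*+42k\bar r/\alpha$. Let $t\in I_k$ with $t\ge T_*$. Since $42/\ln(10/9)<400$,
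\[
0.9^k\le\exp\bigl(-\alpha(t-T_*)/(400\bar r)\bigr).
\]
We have $r(t_k)\le r(t)+\eta\rho_k$. Together with Lemma~\ref{le:gap}, \eqref{eq:grow} and \eqref{eq:decay}, this yields
\[
\max\{\rho_k,\rho_{k+1}\}-r(t)\le\Delta_k+4\eta\rho_k\le B(t).
\]

\emph{Step 3: position.} Let $(\p,\rho)$ be any of $(\p_k,\rho_k)$, $(\p_{k+1},\rho_{k+1})$ and $(\hat\bc(t),\hat r(t))$. By Step~2 and \eqref{eq:old}, \eqref{eq:new}, \eqref{eq:enclose},
\[
a(t)\le R(t,\p)\le\rho-d\le a(t)+B(t).
\]
Omitting $t$, we deduce from \eqref{eq:growth} that
\begin{equation}\label{eq:three}
0\le\rho-r\le B,\qquad\|\p-\bc\|\le\sqrt{2aB+B^2}\le E-B .
\end{equation}
Since $\|\y-\hat\bc\|=\hat r$, the first two estimates follow.

\emph{Step 4: velocity.} For nonzero vectors,
\[
\Bigl\|\frac{\bv}{\|\bv\|}-\frac{\bv'}{\|\bv'\|}\Bigr\|\le\frac{2\|\bv-\bv'\|}{\|\bv\|}.
\]
Taking $\bv=\y-\hat\bc$ and $\bv'=\y-\bc$ gives $\|\e-\e_{\mathrm c}\|\le2E/r$. By \eqref{eq:three},
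\[
\|\dot{\hat\bc}\|+|\dot{\hat r}|\le\frac{\alpha}{2\rho_k}\,[2(E-B)+B]\le\frac{\alpha E}{r}.
\]
Substitution in \eqref{eq:protocol} proves the third estimate. The remaining claims follow from the formulas for $B$ and $E$.
\end{proof}

\begin{remark}
No external position measurement is needed, since the agent can integrate $\bu$. Suppose that the true dynamics are $\dot\y=\bu+\bm\omega$ with $\|\bm\omega\|\le\nu'$. Subtracting $\int_0^t\bm\omega$ from the agent and from all targets preserves bearings and distances. The safety and radial error bounds therefore hold with $\nu+\nu'$ in place of $\nu$, provided that the algorithm uses this value and Assumption~\ref{as:small} holds for it.
\end{remark}

\section{Extension to finite-time circumnavigation}\label{sec:finite}

In this section $\eps=\nu=0$, and $X$ consists of $n$ points, where $n$ is unknown to the agent. We drop the time argument of $R$ and $h$. The proofs above use only two properties of the candidates: they include $\p_k$ and $\q_k$, and they all lie within $\rho_k$ of $\p_k$. We may therefore add a third candidate $\bm o_k$, which we generate by an exchange rule in the manner of \cite{Elzinga}.

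Set $S_0=\emptyset$ and $\bm o_0=\p_0$. In the second sweep of round $k$, the agent records $F_k^2(\bm o_k)$ and a direction $\m_k^*=\m(t)$ at which this supremum is attained. Such a direction exists because $\m$ is now continuous. The agent computes
\[
\x_k^*=\bm o_k+F_k^2(\bm o_k)\,\m_k^* .
\]
It keeps a subset $S_{k+1}$ of $S_k\cup\{\x_k^*\}$ that has at most three points and the same minimum circle, and takes the center of that circle as $\bm o_{k+1}$. This needs eight more real variables: six for $S_k$, one for the running maximum and one for its direction.

\begin{theorem}\label{th:finite}
Let Assumption~\ref{as:safe} hold, with $\eps=\nu=0$ and $n$ targets. With the third candidate, Theorems~\ref{th:safe} and~\ref{th:main} remain valid. Moreover, there is a time $T_{\mathrm f}\le C(L+n^3r)/\alpha$ such that
\[
\|\y(t)-\bc\|=r,\qquad\dot\y(t)=\alpha\e_{\mathrm c}^\perp(t)\qquad\text{for all }t>T_{\mathrm f}.
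\]
\end{theorem}

\begin{proof}
\emph{Step 1: the stored points are targets.} Suppose that $S_k\subset X$ and $\|\bm o_k-\p_k\|\le\rho_k$, as is true for $k=0$. By \eqref{eq:sweep}, $F_k^2(\bm o_k)=R(\bm o_k)$. By \eqref{eq:support}, some target $\x$ satisfies
\[
(\m_k^*)\T(\x-\bm o_k)=R(\bm o_k)\ge\|\x-\bm o_k\| .
\]
This forces $\x=\x_k^*$. So $\x_k^*$ is a target farthest from $\bm o_k$, and $S_{k+1}\subset X$. By Proposition~\ref{pr:center}, $\bm o_{k+1}\in\Xc$, whence $\|\bm o_{k+1}-\p_{k+1}\|\le R(\p_{k+1})\le\rho_{k+1}$. The third candidate is thus admissible in every round.

\emph{Step 2: termination.} Let $k\ge1$ and $\bm o_k\ne\bc$. Then $R(\bm o_k)>a$, while the minimum circle of $S_k$ has radius at most $a$. Hence $\x_k^*$ lies outside that circle. By uniqueness of the minimum circle, the radius for $S_{k+1}$ is strictly larger than the radius for $S_k$. There are at most $n^3$ nonempty subsets of $X$ with at most three points, so $\bm o_k=\bc$ for some $k\le n^3$.

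On all candidates $F_k^2$ equals $R$, whose unique minimizer is $\bc$. Thus $\p_{k+1}=\bc$ and $\rho_{k+1}=r$, and the same holds in all later rounds. Finally, Lemma~\ref{le:gap} gives $\rho_j\le r+0.8^j\rho_0$, so
\[
T_{\mathrm f}=t_{n^3+1}\le t_0+21\,[(n^3+1)r+5\rho_0]/\alpha\le C(L+n^3r)/\alpha .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:label}
With the exact labelled bearings of \cite{Wang}, elementary triangulation can replace the exchange rule. Three distinct points of the first orbit are not collinear, so their lines of sight to a target meet only at that target. All targets are thus localized in the first sweep, and $\bc$ itself can be the third candidate. The three objectives of \cite{Wang} are then met, with zero errors after $t_1\le C(L+d)/\alpha$.
\end{remark}

\section{Optimality of the accuracy}\label{sec:lower}

We now show that the square root in \eqref{eq:ultimate} is not caused by the single bearing or by the small memory. A \emph{scenario} consists of $n$ targets with speeds at most $\nu$ and $a(t)\le\bar a$, an initial position with $D(0)\ge\rs$, and measurement errors. A \emph{fully informed algorithm} receives its own position, the contour bearing and the labelled bearings of all targets, each bearing with error at most $\eps$. It is deterministic and causal, and may use the whole measurement history. We require that it produce a unique trajectory in each scenario.

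\begin{theorem}\label{th:lower}
Let $n\ge3$, $0\le\eps<\pi/2$ and $V>0$, and suppose that
\[
0<\mu=\rs\max\{\sin\eps,\ \nu/V\}\le\bar a/2 .
\]
Consider a fully informed algorithm with $\|\bu\|\le V$ that is safe and encircles the targets in every scenario. Then in some scenario
\[
\limsup_{t\to\infty}\bigl|\,\|\y(t)-\bc(t)\|-r(t)\bigr|\ge\min\Bigl\{d,\ \frac{\sqrt{\bar a\mu}}{17}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $\ell=\bar a/2$, $\sigma=\mu/\sqrt2$, $b=\sqrt{\ell\sigma}/2$ and $\bm g=[1,1]\T/\sqrt2$. Then $\sigma\le2b\le\ell$. Fix $\y(0)$ with $\|\y(0)\|\ge\bar a+\rs$.

\emph{Step 1: two scenarios with the same measurements.} In scenario I the measurements are exact and the targets are stationary, with
\[
\x_1=[-\ell,0]\T,\qquad\x_2=[\ell,0]\T,\qquad\x_3=[\ell-\sigma,\ 2b-\sigma]\T .
\]
Any further targets lie between $\x_1$ and $\x_2$. Since $\|\x_3\|^2\le(\ell-\sigma)^2+\ell\sigma\le\ell^2$, the minimum circle has center $\bm0$ and radius $\ell$. Let $\y(t)$ be the resulting trajectory. By safety, $\|\x_3-\y(t)\|\ge\rs$.

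Scenario II differs only in the third target. If $\sin\eps\ge\nu/V$, place it at $\x_3'=\x_3+\mu\bm g$. Seen from $\y(t)$, its bearing changes by at most $\arcsin(\mu/\rs)=\eps$. As $\mu<\rs$, \eqref{eq:half} shows that the targets of both scenarios lie in one open half-plane with $\y(t)$ on its boundary. So the contour bearing also changes by at most $\eps$. Choose the errors to cancel these changes.

If $\sin\eps<\nu/V$, use instead
\[
\x_3'(t)=\x_3+\mu\,\frac{\x_3-\y(t)}{\|\x_3-\y(t)\|}.
\]
This target has speed at most $\mu V/\rs=\nu$, and all bearings from $\y(t)$ are unchanged.

In both constructions the targets stay within $\ell+\mu\le\bar a$ of the origin. Thus II is a scenario, and the algorithm produces the same trajectory $\y(t)$ in it.

\emph{Step 2: the two desired orbits differ.} The agent encircles $\x_3$, so the bearing to $\x_3$ equals $\bm g$ at arbitrarily late times. At such a time, in either construction,
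\[
\x_3'=[\ell,2b]\T,\qquad\y=[y_1,y_2]\T=[\ell-s,\ 2b-s]\T\quad\text{for some }s>\sigma .
\]
The triangle $\x_1\x_2\x_3'$ has a right angle at $\x_2$. So in scenario II the minimum circle has center $\bc'=[0,b]\T$ and radius $\sqrt{\ell^2+b^2}$. The two signed errors are
\[
e_{\mathrm I}=\|\y\|-\ell-d,\qquad e_{\mathrm{II}}=\|\y-\bc'\|-\sqrt{\ell^2+b^2}-d .
\]
Suppose that $|e_{\mathrm I}|<d$, so that $\|\y\|>\ell$. The points given by $s=\sigma$ and $s=\ell$ both have norm at most $\ell$. By convexity, $s>\ell$. It follows that $y_2\le y_1<0$, and hence $-y_2\ge\|\y\|/\sqrt2$. Therefore
\[
\|\y-\bc'\|\ge\frac{\y\T(\y-\bc')}{\|\y\|}\ge\|\y\|+\frac b{\sqrt2},\qquad\sqrt{\ell^2+b^2}-\ell\le\frac{b^2}{2\ell}\le\frac b4 .
\]
These inequalities give $e_{\mathrm{II}}-e_{\mathrm I}>2b/5$.

At each of the times considered we thus have $\max\{|e_{\mathrm I}|,|e_{\mathrm{II}}|\}\ge\min\{d,b/5\}$. One of the two scenarios attains this bound at arbitrarily late times. Since $b/5\ge\sqrt{\bar a\mu}/17$, the proof is complete.
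\end{proof}

\begin{corollary}\label{cor}
Fix $n\ge3$, $\bar a>0$ and $d\ge\rs>0$. For each algorithm of Theorem~\ref{th:lower} with $V=2\alpha$, take the supremum over scenarios of $\limsup_{t\to\infty}|\,\|\y-\bc\|-r|$. Let $E^*$ be the infimum of these values. For all sufficiently small $\eta>0$,
\[
\frac{\sqrt{\eta\,\bar a\,\rs}}{116}\le E^*\le12\sqrt{\eta\,\bar a\,\bar r}+136\,\eta\bar r .
\]
The algorithm of Section~\ref{sec:alg} satisfies the upper bound.
\end{corollary}

\begin{proof}
The upper bound follows from Theorems~\ref{th:safe} and~\ref{th:main}. For the lower bound, $\eta=2\eps+42\nu/V$ and $2\eps\le\pi\sin\eps$ give $\rs\eta/46\le\mu\le\rs\eta$. For small $\eta$, Theorem~\ref{th:lower} applies and its minimum is the second term. Finally, $17\sqrt{46}<116$.
\end{proof}

\begin{remark}
The corollary covers noise alone ($\nu=0$) and motion alone ($\eps=0$). As $\eta\to0$, the ratio of its two bounds tends to an absolute multiple of $\sqrt{\bar r/\rs}$. The dependence on the geometry is therefore also sharp when $\rs$ is comparable to $\bar r$. We do not claim this when $\rs$ is much smaller than $\bar r$.
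\end{remark}

\section{Conclusion and future works}\label{sec:end}

Safe minimum circle circumnavigation does not require the targets to be labelled or localized. Under Assumptions~\ref{as:safe}--\ref{as:size}, one contour bearing and a compensator of fixed order give (i) safety with bounded speed, (ii) exponential convergence, uniformly in the number of targets, to an error of the optimal order $\sqrt{\eps+\nu/\alpha}$, and (iii) finite-time convergence for finitely many stationary targets and an exact bearing.

The numerical constants are conservative. In particular, $\eta\le1/60$ admits only very slow targets, and the start-up may take the agent to a large multiple of $L+d$ from the group. Improving these constants is the first open question. Others concern agents with bounded acceleration and targets in three dimensions, where the planar argument of Proposition~\ref{pr:step} does not apply.

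\end{document}
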